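# On the derivation of neural field potentials from electrodiffusion: volume conduction and its Warburg correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the Ohmic volume conductor model of a neural network, and the dipole observation model for its local field potential, from the nonlinear Poisson–Nernst–Planck equations in three dimensions. The network consists of finitely many smooth, separated cells with capacitive membranes, smooth channel kinetics and shunting synapses, and it starts from rest. The electrolytes may contain any number of cation and anion species with unequal diffusivities. Let $\delta^2$ be the ratio of Debye length to cell size. On each bounded interval of the membrane charging time scale, we prove that weak solutions exist and that every one of them has the field potential $\Phi_0+\delta\Phi_1+O(\delta^{3/2})$, in mean square over time. Here $\Phi_0$ is the Ohmic prediction. The correction $\Phi_1$ is produced by an explicit Warburg impedance located at the membrane, while the bulk stays resistive. An example shows that the order $\delta$ is attained. This expansion is for a fixed geometry. For clefts and radii of curvature that are at least of order $d_0\ge\delta^2$, we also bound the error of the Ohmic model by $C(\delta+\delta^2/d_0)^{1/2}$, uniformly in the geometry, given bounds on the membrane area and on the Ohmic solution.

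## 1 Introduction

Since the work of Hodgkin and Huxley [1], nervous tissue has been described as a circuit in which membranes are capacitors with gated conductances and the surrounding fluids are resistors. This *volume conductor model* underlies the usual computation of the *local field potential* (LFP) and of the electroencephalogram. It also yields the *dipole assumption*, according to which a neuron acts on an electrode as a distribution of current dipoles. However, the currents are carried by ions, which diffuse as well as drift. Their motion obeys the *Poisson–Nernst–Planck* (PNP) equations, and the circuit is at best a limit of these.

Whether diffusion may be left out is disputed. Logothetis et al. [2] found cortical tissue to be nearly resistive. Bédard and Destexhe [3] argued that diffusion gives the extracellular medium a *Warburg impedance*, proportional to the inverse square root of frequency, and Gomes et al. [4] reported measurements in favor of this view. Simulations by Halnes et al. [5] show effects of diffusion on slow components of the potential. Beim Graben and Rodrigues [6] asked for an *observation model* that links network activity to the field in the presence of both conduction and diffusion. They coupled three-compartment neurons to a Nernst–Planck equation and arrived at a Warburg impedance by retaining one term of an equation for the charge density. In their treatment the circuit is postulated. It thus remains to decide whether the circuit follows from electrodiffusion, how large its error is, and where a Warburg element belongs.

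The closest earlier work is that of Mori [7], who passed from the PNP equations to the three-dimensional cable model by formal matched asymptotics. We use his scaling, with a *Debye layer* inside a wider *diffusion layer*. Richardson [8] gave another formal derivation. The same nested layers and a nonlinear capacitance appear in the formal theory of electrodes [9, 10], and Warburg behavior has been computed for linearized planar cells [11]. On the rigorous side, Matano and Mori [12] solved the three-dimensional cable model with constant capacitance. The electroneutrality theorems [13, 14] concern a single domain without membranes, and Lee [15] studies well-posedness and the electroneutral limit for an immersed boundary formulation. We know of no earlier proof that the volume conductor model of excitable cells is the limit of the PNP equations, or of an error estimate that identifies its first correction.

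In this paper we prove both, for smooth networks that start from rest, on bounded intervals of the membrane charging time scale. We first construct weak solutions of the electrodiffusion model. We then introduce the volume conductor model with its Warburg term, show that the first two coefficients of its expansion are smooth for all times, and state the two main theorems. The proofs rest on a relative energy estimate that is uniform in the Debye length and needs no pointwise bounds on the concentrations. For this reason the results hold for all weak solutions, with no smallness condition on the voltages.

## 2 Electrodiffusion Model

Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain. The cells $\Omega_1,\dots,\Omega_P$ are smooth domains with disjoint closures in $\Omega$, and the remaining extracellular space $\Omega_0$ is connected. We call these $P+1$ sets *compartments*. Let $\Gamma$ be the union of the cell surfaces, $\Omega'=\Omega\setminus\Gamma$, and $n$ the normal pointing out of the cells. Inner and outer traces are $\xi^-$ and $\xi^+$, and $[\xi]=\xi^--\xi^+$. "Smooth" means smooth on the closure of each compartment. Unmarked integrals are over $\Omega'$, and $\|\cdot\|$, $\|\cdot\|_\Gamma$ are the $L^2$ norms on $\Omega'$ and $\Gamma$.

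There are $K$ ion species with valences $z_k\neq0$, and both signs occur. The diffusivities $D_k$ and reference concentrations $\bar c_k$ are positive constants in each compartment. Immobile charges make the reference state neutral. For concentrations $c_k$ and potential $\varphi$, we put
$$\rho_k=z_k(c_k-\bar c_k),\qquad \rho=\sum_k\rho_k,\qquad u_k=\varphi+z_k^{-1}\ln(c_k/\bar c_k),\qquad V=[\varphi].$$

Lengths are measured in a cell size $L$, potentials in the thermal voltage, and times in $\lambda_DL/D$, where $\lambda_D$ is the Debye length and $D$ a typical diffusivity. Two parameters remain [7]:

- the *layer parameter* $\delta=(\lambda_D/L)^{1/2}$, which will tend to zero;
- the *capacitance ratio* $\theta>0$ of membrane to Debye layer, which is fixed.

For $\lambda_D=1$ nm, $L=100\ \mu$m and $D=10^{-9}\,\mathrm{m^2/s}$, the time unit is $0.1$ ms and $\delta\approx0.003$. The PNP equations read
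$$\delta^{-2}\partial_t\rho_k+\nabla\cdot j_k=0,\qquad j_k=-z_k^2D_kc_k\nabla u_k,\qquad-\delta^4\Delta\varphi=\rho\qquad\text{in }\Omega',\tag{1}$$
$$j_k^\pm\cdot n=I_k:=g_k(x,t,m)\big([u_k]-E_k(x,t,m)\big),\qquad-\delta^2\partial_n\varphi^\pm=\theta V\qquad\text{on }\Gamma.\tag{2}$$
On $\partial\Omega$ the normal components of $j_k$ and $\nabla\varphi$ vanish. With $E_k=z_k^{-1}\ln(\bar c_k^+/\bar c_k^-)$, Eq. (2) is the usual channel law, conductance times the distance of $V$ from the instantaneous Nernst potential. Other choices of $E_k$ allow for pumps and impressed currents.

The vector $m(x,t)$ of gating and synaptic variables obeys
$$\partial_tm=\mathcal G(t,m,V):=G\Big(x,t,m,V,\int_\Gamma w(x,x')f(V(x',t))\,dx'\Big)\qquad\text{on }\Gamma,\tag{3}$$
with synaptic weight kernel $w$ and activation function $f$. We assume that $g_k\ge0$ and that $g_k,E_k,G,w,f$ are smooth and bounded with all their derivatives. This covers shunting synapses and Hodgkin–Huxley kinetics, with rate functions cut off outside a bounded range.

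### 2.1 Free Energy

The weak form of Poisson's equation and its boundary conditions is
$$a(\varphi,\xi):=\delta^2\int\nabla\varphi\cdot\nabla\xi+\theta\int_\Gamma[\varphi][\xi]=\delta^{-2}\int\rho\,\xi\qquad\text{for smooth }\xi.\tag{4}$$
It determines $\varphi$ up to a constant. With $h(r)=r\ln r-r+1$, define the free energy and its dual,
$$\mathcal F=\delta^{-2}\sum_k\int\bar c_kh(c_k/\bar c_k)+\tfrac12a(\varphi,\varphi),$$
$$\mathcal F^*(u,\varphi)=\delta^{-2}\sum_k\int\bar c_k\big(e^{z_k(u_k-\varphi)}-1-z_k(u_k-\varphi)\big)+\tfrac12a(\varphi,\varphi).$$

For smooth $u=(u_k)$, the functional $\mathcal F^*(u,\cdot)$ is strictly convex. It does not increase when $\varphi$ is truncated to the interval between the least and the greatest value of the $u_k$. Hence it has a unique minimizer $\varphi(u)\in H^1(\Omega')$, with values in that interval. This minimizer solves (4) with $c_k=\bar c_ke^{z_k(u_k-\varphi)}$ and is smooth by elliptic regularity.

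As initial state we take the Poisson–Boltzmann equilibrium
$$u_k(0)=U_*\ \text{ for all }k,\qquad\varphi(0)=\varphi(u(0)),\qquad m(0)=m_*,\tag{5}$$
where $U_*$ is constant in each compartment and $m_*$ is smooth.

### 2.2 General Solution

A *weak solution* on $[0,T]$ is a triple $(c,\varphi,m)$ with initial state (5) and the following properties.

1. Each $c_k\ge0$ is weakly continuous in time with values in $L^1$, and $\sqrt{c_k}\in L^2(0,T;H^1(\Omega'))$. The potential $\varphi(t)\in H^1(\Omega')$ solves (4), and $m\in C([0,T];L^2(\Gamma))$ solves (3).
2. The field $A_k=2z_k^{-1}\nabla\sqrt{c_k}+\sqrt{c_k}\nabla\varphi$, which represents $\sqrt{c_k}\nabla u_k$, is square integrable.
3. There are functions $X_k$ on $\Gamma\times(0,T)$ with $\sqrt{g_k}X_k\in L^2$, such that $X_k=[u_k]$ wherever $g_k$ and both traces of $c_k$ are positive.
4. With $j_k=-z_k^2D_k\sqrt{c_k}A_k$ and $I_k=g_k(X_k-E_k)$, we have, for all $t$ and smooth $\xi$,

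$$\delta^{-2}\int\rho_k\xi\,\Big|_0^t=\int_0^t\Big\{\int(\delta^{-2}\rho_k\partial_t\xi+j_k\cdot\nabla\xi)-\int_\Gamma I_k[\xi]\Big\},\tag{6}$$
$$\mathcal F(t)+\sum_k\int_0^t\Big\{\int z_k^2D_k|A_k|^2+\int_\Gamma I_kX_k\Big\}\le\mathcal F(0).\tag{7}$$

Positive classical solutions have these properties, with equality in (7).

**Proposition 1.** *A weak solution exists for all $\delta,T>0$.*

*Proof.* In this proof constants may depend on $\delta$. Let $\mathcal P_N$ consist of the functions that are polynomials of degree at most $N$ in each compartment. We seek $u_k(t)\in\mathcal P_N$, with $\varphi=\varphi(u)$ and $m$ given by (3), such that
$$\frac d{dt}\int(\delta^{-2}\rho_k+N^{-1}u_k)\xi+\int z_k^2D_kc_k\nabla u_k\cdot\nabla\xi+\int_\Gamma I_k[\xi]=0\qquad(\xi\in\mathcal P_N).$$
The function $u\mapsto\mathcal F^*(u,\varphi(u))$ is convex, is smooth by the implicit function theorem, and has gradient $(\delta^{-2}\rho_k)$. So the mass matrix is positive definite and the system is locally solvable.

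Taking $\xi=u_k$ and summing gives (7) as an equality, with $\mathcal F+\sum_k\|u_k\|^2/2N$ in place of $\mathcal F$. Since $I_k[u_k]\ge\frac12g_k[u_k]^2-C$, the solution is global. Moreover $\mathcal F$ is bounded, $A_k$ and $\sqrt{g_k}[u_k]$ are bounded in $L^2$ uniformly in $N$, and $u_k/N\to0$ in $L^\infty(0,T;L^2)$.

To bound the gradients we expand the dissipation, as is customary for Robin conditions (cf. [16]). Equation (4) with $\xi=\rho$ yields
$$\sum_kz_k^2\|A_k\|^2\ge4\sum_k\|\nabla\sqrt{c_k}\|^2+2\int\nabla\rho\cdot\nabla\varphi\ge4\sum_k\|\nabla\sqrt{c_k}\|^2-2\delta^{-2}\theta\int_\Gamma V[\rho].$$
The energy bounds $V$ in $L^4(\Gamma)$ and $c_k$ in $L^1$, and the trace map $H^1\to L^{8/3}(\Gamma)$ is compact. Thus the last term is at most $\sum_k\|\nabla\sqrt{c_k}\|^2+C$ in modulus. Hence $\sqrt{c_k}$ is bounded in $L^2(H^1)$, and $c_k$ in $L^2(W^{1,1})$.

For each piecewise polynomial $\xi$, the function $\int(\delta^{-2}\rho_k+N^{-1}u_k)\xi$ is bounded in $H^1(0,T)$ for large $N$. Together with the entropy bound, this gives a subsequence along which $c_k(t)$ converges weakly in $L^1$, uniformly in $t$. By Ehrling's lemma and the $W^{1,1}$ bound, the convergence is strong in $L^2(L^1)$. Therefore $\sqrt{c_k}$ and its traces converge strongly in $L^2$ and, along a further subsequence, almost everywhere.

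For each $t$, the potentials, normalized to mean zero, converge weakly in $H^1(\Omega')$ to the solution of (4). Thus $V(t)$ converges in $L^2(\Gamma)$, and by Gronwall's lemma $m$ converges in $C([0,T];L^2(\Gamma))$. The fields $A_k$ and $j_k$ involve products of a strongly and a weakly convergent factor, so they have the required weak limits.

Finally, define $X_k$ as the weak limit of $\sqrt{g_k}[u_k]$ divided by $\sqrt{g_k}$ where $g_k>0$, and as zero elsewhere. Convergence almost everywhere gives property 3. Equation (6) follows by density and (7) by lower semicontinuity. $\square$

## 3 Volume Conductor Model

In each compartment put $b_k=z_k^2\bar c_k$, $\sigma_k=b_kD_k$ and $\sigma=\sum_k\sigma_k$. Thus $\sigma$ is the conductivity. In what follows, upper signs refer to the outer face of the membrane and lower signs to the inner face.

### 3.1 Debye Layers

We first recall the Gouy–Chapman profile. For a positive vector $c$, let
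$$p_c(\zeta)=\operatorname{sgn}(\zeta)\Big(2\sum_kc_k(e^{-z_k\zeta}-1+z_k\zeta)\Big)^{1/2}.$$
This function is smooth in $(c,\zeta)$. Its derivative $p_c'$ is positive and tends to infinity as $|\zeta|\to\infty$. Given a membrane charge $q$, define $\Psi(y)$ for $y\ge0$ by
$$\partial_y\Psi=-p_c(\Psi),\qquad\Psi(0)=\zeta:=p_c^{-1}(\pm q),\qquad\text{and put}\quad\rho_k^*=z_kc_k(e^{-z_k\Psi}-1).\tag{8}$$
Then $\partial_y^2\Psi=-\sum_k\rho_k^*$ and $\partial_y\Psi(0)=\mp q$. The profile and all its derivatives in $(y,c,q)$ decay exponentially in $y$, locally uniformly in $(c,q)$.

For $c=\bar c^\pm$ write $\zeta=\zeta^\pm(q)$, and set
$$\mathcal V(q)=\frac q\theta+\zeta^+(q)-\zeta^-(q),\qquad\gamma_k^\pm(q)=\frac{\rho_k^*(0)}{\sum_l\rho_l^*(0)}.$$
The function $\mathcal V$ is the voltage across the membrane together with both Debye layers. Its derivative lies between two positive constants. The fractions $\gamma_k^\pm$ extend smoothly to $q=0$ and sum to one.

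We need two identities. Since $\int_0^\infty\rho_k^*dy=\int_0^\zeta z_kc_k(e^{-z_kx}-1)\,dx/p_c(x)$ and $p_cp_c'(\zeta)=-\sum_l\rho_l^*(0)$, we have
$$\partial_t\int_0^\infty\rho_k^*\,dy=\mp\gamma_k^\pm\,\partial_tq\qquad\text{for }c=\bar c^\pm.\tag{9}$$
Next, let $c_k=\bar c_ke^{\delta z_k\beta_k}$ with $\sum_kb_k\beta_k=0$. Differentiating $p_c(\zeta)^2=q^2$ at fixed $q$ gives
$$\zeta=\zeta^\pm(q)+\delta\sum_k\gamma_k^\pm\beta_k+O(\delta^2).\tag{10}$$

### 3.2 Warburg Impedance

Consider the matrices $\mathsf S=\operatorname{diag}(\sigma_k)$ and $\mathsf M=\operatorname{diag}(b_k)-bb^T/\sum_kb_k$. The second is positive semidefinite, with kernel spanned by $\mathbf 1=(1,\dots,1)$. Hence there are numbers $\kappa_j>0$ and vectors $e_j$, for $1\le j\le K-1$, with
$$\mathsf Se_j=\kappa_j\mathsf Me_j,\qquad e_i\cdot\mathsf Se_j=\delta_{ij},\qquad e_j\cdot\mathsf S\mathbf 1=0.$$
We define the *Warburg matrix* of each face, and the vector $Y^\pm$ of Warburg voltages, by
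$$\mathsf W^\pm=\sum_j\sqrt{\kappa_j}\,e_je_j^T,\qquad Y^\pm(t)=\mathsf W^\pm\int_0^t\frac{F^\pm(t')\,dt'}{\sqrt{\pi(t-t')}},\qquad F_k^\pm=I_k+\gamma_k^\pm\partial_tq.\tag{11}$$

The *corrected volume conductor model* for $(U,q,m)$ is
$$\begin{aligned}&\Delta U=0\ \text{ in }\Omega',\qquad-\sigma^\pm\partial_nU^\pm=J:=\partial_tq+\sum_kI_k,\\&[U]=\mathcal V(q)+\delta\,(\gamma^+\cdot Y^++\gamma^-\cdot Y^-),\\&I_k=g_k\big([U]-\delta\,(Y_k^++Y_k^-)-E_k\big),\qquad\partial_tm=\mathcal G(t,m,q/\theta),\end{aligned}\tag{12}$$
with a Neumann condition on $\partial\Omega$. We normalize $U$ and $U_*$ to have mean zero. For $\delta=0$ this is the *Ohmic model*. It contains the ephaptic interaction of the cells through $U$.

To interpret (12), take constant $g_k$, $E_k=0$ and small signals about $q=0$. Let $s$ be the Laplace variable, $C_0=1/\mathcal V'(0)$, $y_k^\pm=g_k+sC_0\gamma_k^\pm(0)$ and $y_{\rm m}=\sum_ky_k^\pm$. To first order in $\delta$, the membrane impedance is
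$$\frac{[U]}J=\frac1{y_{\rm m}}+\frac\delta{\sqrt s}\sum_\pm\frac{y^\pm\cdot\mathsf W^\pm y^\pm}{y_{\rm m}^2}.\tag{13}$$
Thus a Warburg element is in series with the membrane. The kernel of $\mathsf W^\pm$ is spanned by $(\sigma_k^\pm)_k$. For $s>0$, the element therefore vanishes exactly when the ions share the membrane current in the same proportions as they share the current in the adjacent fluids.

### 3.3 Neurodynamics

From now on we assume that the network *starts from rest*. This means that $g_k,E_k,G$ do not depend on $t$ for $t\le0$, and that $(U_*,q_*,m_*)$, with $\mathcal V(q_*)=[U_*]$, is then a stationary solution of the Ohmic model in which every $I_k$ vanishes. Polarized cells whose pumps balance their leaks are an example.

Let $(U_0,q_0,m_0)$ be the Ohmic solution that continues this state, and compute $F^\pm$ and $Y^\pm$ from it. Let $(U_1,q_1,m_1)$ vanish for $t\le0$ and solve the derivative of (12) with respect to $\delta$ at $\delta=0$. That is, $U_1$ is harmonic in $\Omega'$ with zero normal derivative on $\partial\Omega$, $m_1$ solves the linearized gating equation, and
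$$\begin{aligned}{}[U_1]&=\mathcal V'(q_0)q_1+\gamma^+\cdot Y^++\gamma^-\cdot Y^-,\\-\sigma^\pm\partial_nU_1^\pm&=\partial_tq_1+\sum_k\Big\{g_k\big([U_1]-Y_k^+-Y_k^-\big)+m_1\cdot\partial_m\big(g_k([U_0]-E_k)\big)\Big\}.\end{aligned}\tag{14}$$

**Proposition 2.** *Both problems have unique smooth solutions for all times.*

The proof uses two published estimates for bounded smooth solutions of
$$\partial_t\tilde v+\tilde a(x,t)(-\Delta)^{1/2}\tilde v=\tilde F\qquad\text{on }\mathbb R^2,\tag{15}$$
where $\tilde a$ lies between two positive constants. Norms include a supremum over time.

- *Hölder estimate* [17, Theorem 1.1]. If (15) holds for $-1\le t\le T$, then on $[0,T]$ we have $\|\tilde v\|_{C^\alpha}\le C(\|\tilde v\|_\infty+\|\tilde F\|_\infty)$, with the right side taken over $[-1,T]$. Here $\alpha\in(0,1)$ and $C$ depend only on the two constants.
- *Schauder estimate* [18, Theorem 4]. If $\tilde a$ is bounded in $C^\alpha$ and $\tilde v(0)=0$, then $\|\tilde v\|_{C^{1+\alpha}}\le C\|\tilde F\|_{C^\alpha}$ on $[0,T]$.

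*Proof.* Let $\Lambda$ map $v=[U]$ to $-J$, where $U$ is harmonic in $\Omega'$, $[\sigma\partial_nU]=0$, and the Neumann condition holds on $\partial\Omega$. Then $\int_\Gamma v\Lambda v=\int\sigma|\nabla U|^2$. In terms of the Dirichlet-to-Neumann operators $\Lambda_\pm$ of the two sides,
$$\Lambda=\sigma^-\Lambda_-(\sigma^-\Lambda_-+\sigma^+\Lambda_+)^{-1}\sigma^+\Lambda_+,$$
with the inverse taken modulo constants. So $\Lambda$ is a nonnegative self-adjoint pseudodifferential operator with principal symbol $\sigma^+\sigma^-|\xi|/(\sigma^++\sigma^-)$. The Ohmic model is the gating equation coupled to
$$\partial_tv+\mathcal V'(q)\Big(\Lambda v+\sum_kg_k(v-E_k)\Big)=0,\qquad q=\mathcal V^{-1}(v).$$
The Sobolev energy method with Gårding's inequality [19] gives a unique local smooth solution. We bound all its norms on bounded time intervals.

Testing with $v/\mathcal V'(q)$ bounds $\|v\|_\Gamma$. Now cover $\Gamma$ by isothermal charts, and let $\tilde v$ be $v$ times a cutoff supported in one chart. In that chart $\Lambda$ equals a positive function times $(-\Delta)^{1/2}$, up to an operator of order zero. Therefore $\tilde v$ solves (15), where $\tilde a$ is that function times $\mathcal V'(q)$, continued by a cutoff to a constant. Operators of order zero are bounded on Hölder spaces, so $\|\tilde F\|_\infty\le C(1+\|v\|_{C^{\alpha/2}})$. The solution is stationary for $t\le0$, and the Hölder estimate gives
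$$\|v\|_{C^\alpha}\le C(1+\|v\|_{C^{\alpha/2}}).$$
Interpolation with the $L^2$ bound now bounds $v$ in $C^\alpha$.

Suppose $v$ is bounded in $C^{j+\alpha}$. Then so are $m$, $\tilde a$ and $\tilde F$. Differentiate the equation for $\tilde v-\tilde v(0)$ exactly $j$ times in space. The terms in which a derivative falls on $\tilde a$ are bounded in $C^\alpha$, so the Schauder estimate bounds $v$ in $C^{j+1+\alpha}$. By induction the solution is global and smooth.

The $F^\pm$ are smooth and vanish for $t\le0$, so the same holds for $Y^\pm$. Problem (14) is then a linear system with smooth coefficients and forcing, whose principal part is $\partial_tq_1+\Lambda(\mathcal V'(q_0)q_1)$. The energy method solves it globally. $\square$

### 3.4 Observation Model

A pair of recording and reference electrodes is described by a bounded weight $\mu$ that vanishes outside $\Omega_0$ and has mean zero. The observed LFP is $\Phi(t)=\int\mu\varphi$.

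Let $Z$ be the lead field, defined by $-\Delta Z=\mu$ in $\Omega$ with a Neumann condition. The currents $\sigma\nabla U_j$ are divergence free in all of $\Omega$, so $\int\sigma\nabla U_j\cdot\nabla Z=0$. Green's formula in each compartment gives the classical representation [20]
$$\Phi_j:=\int\mu U_j=-\frac1{\sigma^+}\int_\Gamma[\sigma U_j]\,\partial_nZ\qquad(j=0,1).\tag{16}$$
This is the potential of a layer of current dipoles on the membranes. As potentials are defined up to constants, we measure them by $\|\xi\|_*=\inf_{\ell\in\mathbb R}\|\xi-\ell\|_{L^1(\Omega)}$.

**Theorem 1.** *Fix $T>0$ and a network as in Sec. 2 that starts from rest. There are $C,\delta_0>0$ such that, for $\delta\le\delta_0$, every weak solution satisfies*
$$\sup_{t\le T}\Big(\|\theta V-q_0-\delta q_1\|_\Gamma+\|m-m_0-\delta m_1\|_\Gamma\Big)+\Big(\int_0^T\|\varphi-U_0-\delta U_1\|_*^2\,dt\Big)^{1/2}\le C\delta^{3/2}.$$
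*In particular, with the dipole potentials (16),*
$$\|\Phi-\Phi_0-\delta\Phi_1\|_{L^2(0,T)}\le C\|\mu\|_\infty\,\delta^{3/2}.$$
*There are networks and electrodes with $\Phi_1\ne0$, for which the error of the Ohmic model is exactly of order $\delta$.*

The constants in Theorem 1 depend on the geometry, and the expansion is informative when the diffusion layers of neighboring cells do not overlap. The next theorem allows them to overlap. We say that $\Gamma$ has *clearance* $d_0$ if $(x',r)\mapsto x'+rn(x')$ embeds $\Gamma\times(-2d_0,2d_0)$ in $\Omega$. By *material data* we mean $\theta$, the $z_k$, upper and lower bounds for $\bar c_k$ and $D_k$, and $C^1$ bounds for $g_k,E_k,G,w,f$.

**Theorem 2.** *Let the network start from rest, let $\Gamma$ have clearance $d_0\in[\delta^2,1]$, and suppose that*
$$|\Gamma|+|U_0|+|\nabla U_0|+|\nabla\partial_tU_0|\le M\qquad\text{on }\Omega'\times[0,T].$$
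*Then, for $\delta\le\delta_0$, every weak solution satisfies*
$$\sup_{t\le T}\Big(\|\theta V-q_0\|_\Gamma^2+\|m-m_0\|_\Gamma^2\Big)+\int_0^T\|\varphi-U_0\|_*^2\,dt\le C\Big(\delta+\frac{\delta^2}{d_0}\Big).$$
*Here $C$ and $\delta_0$ depend only on $\Omega$, $T$, $M$ and the material data.*

Note that $\delta^2/d_0$ is the ratio of the Debye length to the clearance.

## 4 Relative Energy

In this section $\Gamma$ has clearance at least $\delta^2$ and area at most $M$. We compare a weak solution with smooth functions $(\hat u_k,\hat\varphi,\hat m)$ that satisfy
$$|\hat u_k|+|\hat\varphi|+|\nabla\hat u_k|+|\partial_t(\hat u_k-\hat\varphi)|\le M.\tag{17}$$
No bound on $\nabla\hat\varphi$ is required, so Debye layers are admitted. Constants depend only on $\Omega$, $T$, $M$ and the material data.

Put $\hat c_k=\bar c_ke^{z_k(\hat u_k-\hat\varphi)}$, and define $\hat\rho_k,\hat j_k,\hat I_k$ by the formulas of Sec. 2. With $r_k=c_k/\hat c_k$ and $\psi=\varphi-\hat\varphi$, let
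$$H=\delta^{-2}\sum_k\int\hat c_kh(r_k)+\tfrac12a(\psi,\psi),\qquad\mathcal D=\sum_k\int z_k^2D_k|\tilde A_k|^2,$$
where
$$\tilde A_k=A_k-\sqrt{c_k}\nabla\hat u_k=2z_k^{-1}\sqrt{\hat c_k}\,\nabla\sqrt{r_k}+\sqrt{c_k}\nabla\psi.$$
The use of such functionals in quasineutral limits goes back to Brenier [21], and truncations in relative entropy arguments were used by Fischer [22]. Here we leave $H$ intact and truncate the test functions from below.

### 4.1 Test Functions

Define
$$\omega_k=z_k^{-1}\ln\max(r_k,\tfrac12),\qquad\xi_k=\psi+\omega_k\qquad(1\le k\le K).$$
These lie in $H^1(\Omega')$ for almost every $t$, because $\omega_k$ is a Lipschitz function of $\sqrt{r_k}$. We have
$$\nabla\xi_k=\tilde A_k/\sqrt{c_k}\quad\text{on }\{r_k>\tfrac12\},\qquad\nabla\xi_k=\nabla\psi\quad\text{on }\{r_k\le\tfrac12\}.\tag{18}$$
Comparing the behavior at $r_k=1$ and at infinity shows that
$$\omega_k^2+|r_k-1-z_k\omega_k|+\mathbb 1_{r_k\le1/2}+\frac{(r_k-1)^2}{r_k}\mathbb 1_{r_k>1/2}\le Ch(r_k).\tag{19}$$
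Consequently
$$\|\omega_k\|\le C\delta\sqrt H,\qquad\|\nabla\psi\|\le C\delta^{-1}\sqrt H,\qquad\int_{\{r_k\le1/2\}}|\nabla\psi|\le CH.\tag{20}$$
In the last bound the powers of $\delta$ cancel, since $\{r_k\le\frac12\}$ has measure at most $C\delta^2H$. It follows that, for every bounded vector field $Q$,
$$\int|Q||\nabla\xi_k|\le C\|Q\|\sqrt{\mathcal D}+C\|Q\|_\infty H.\tag{21}$$

Integration along normals over a distance $\delta^2$ gives $\|\omega_k^\pm\|_\Gamma^2\le C(\delta^{-2}\|\omega_k\|^2+\delta^2\|\nabla\omega_k\|^2)$. By (18) and (20),
$$\|\omega_k^\pm\|_\Gamma^2+\|[\xi_k]\|_\Gamma^2\le C(H+\delta^2\mathcal D).\tag{22}$$
Finally, apply Poincaré's inequality in $BV(\Omega)$, whose constant does not depend on $\Gamma$. With (21) and (22) it yields
$$\inf_{\ell\in\mathbb R}\|\xi_k-\ell\|_{W^{1,1}(\Omega')}\le C\big(\sqrt H+\sqrt{\mathcal D}+H\big).\tag{23}$$

### 4.2 Stability

We treat the displacement current as a species with index $0$:
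$$\hat\rho_0=-\sum_{k=1}^K\hat\rho_k,\qquad\hat j_0=-\delta^2\nabla\partial_t\hat\varphi,\qquad\hat I_0=\theta\,\partial_t[\hat\varphi],\qquad\xi_0=\psi.$$
Unmarked sums still run from $1$ to $K$. The *residual* is
$$R=\sum_{k=0}^K\Big\{\int(\delta^{-2}\xi_k\partial_t\hat\rho_k-\hat j_k\cdot\nabla\xi_k)+\int_\Gamma\hat I_k[\xi_k]\Big\}.\tag{24}$$

**Proposition 3.** *Assume (17) and $\hat m(0)=m_*$. Suppose that, for some $\varepsilon\in(0,2]$ and almost all $t$,*
$$H(0)\le M\varepsilon^2,\qquad\|\partial_t\hat m-\mathcal G(t,\hat m,[\hat\varphi])\|_\Gamma\le M\varepsilon,\qquad|R|\le M\varepsilon(\sqrt H+\sqrt{\mathcal D})+MH.$$
*Then, for $\delta\le\delta_0$,*
$$\sup_{t\le T}\big(H+\|m-\hat m\|_\Gamma^2\big)+\int_0^T\big(\mathcal D+\|\psi\|_*^2\big)\,dt\le C\varepsilon^2.$$

*Proof.* Expanding $H$ and using (4) with $\xi=\hat\varphi$ gives
$$H=\mathcal F-\delta^{-2}\sum_k\int\rho_k\hat u_k+\mathcal F^*(\hat u,\hat\varphi).$$
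We use (7) for the first term and (6) for the second, and differentiate the third. We also use (4) with $\xi=\partial_t\hat\varphi$, and the identity $(\rho_k-\hat\rho_k)\partial_t(\hat u_k-\hat\varphi)=(r_k-1)\partial_t\hat c_k$. This shows that $H(t)-H(0)$ is at most the time integral of
$$-\mathcal D-a(\psi,\partial_t\hat\varphi)-\sum_k\Big\{\int\big(\delta^{-2}(r_k-1)\partial_t\hat c_k+z_k^2D_k\sqrt{c_k}\,\nabla\hat u_k\cdot\tilde A_k\big)+\int_\Gamma I_k\tilde X_k\Big\},$$
where $\tilde X_k=X_k-[\hat u_k]$. By (24), this expression equals $-\mathcal D-R+\sum_k(S_{1k}+S_{2k}+S_{3k})$, with
$$S_{1k}=-\delta^{-2}\int(r_k-1-z_k\omega_k)\partial_t\hat c_k,\qquad S_{2k}=\int z_k^2D_k\nabla\hat u_k\cdot\big(\hat c_k\nabla\xi_k-\sqrt{c_k}\tilde A_k\big),$$
$$S_{3k}=\int_\Gamma\big(\hat I_k[\xi_k]-I_k\tilde X_k\big).$$

By (17) and (19), $S_{1k}\le CH$.

The bracket in $S_{2k}$ equals $(\hat c_k-c_k)\tilde A_k/\sqrt{c_k}$ where $r_k>\frac12$. Elsewhere it is bounded by $C(|\nabla\psi|+|\tilde A_k|)$. By (19) it is everywhere bounded by $C\sqrt{h(r_k)}\,(|\nabla\psi|+|\tilde A_k|)$. Hence $S_{2k}\le C(H+\delta^2\mathcal D)$.

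For $S_{3k}$, write $I_k=g_k\tilde X_k+I_k'$ with $I_k'=g_k([\hat u_k]-E_k)$, where $g_k$ and $E_k$ are evaluated at $m$. Then $|I_k'|\le Cg_k$ and $|\hat I_k-I_k'|\le C|m-\hat m|$. The integrand is
$$-g_k\tilde X_k^2-I_k'(\tilde X_k-[\xi_k])+(\hat I_k-I_k')[\xi_k].$$
Where both traces of $r_k$ exceed $\frac12$, the middle term vanishes by property 3 of weak solutions. On the rest of $\Gamma$ it is at most $g_k\tilde X_k^2+C+C[\xi_k]^2$, and there $1\le C((\omega_k^+)^2+(\omega_k^-)^2)$. So (22) gives
$$S_{3k}\le C\big(H+\delta^2\mathcal D+\|m-\hat m\|_\Gamma^2\big).$$

Finally, $\mathcal G$ is Lipschitz on $L^2(\Gamma)$, whence $\frac d{dt}\|m-\hat m\|_\Gamma^2\le C(\|m-\hat m\|_\Gamma^2+H+\varepsilon^2)$. For small $\delta$, the quantity $\tilde H=H+\|m-\hat m\|_\Gamma^2$ therefore satisfies
$$\tilde H(t)+\tfrac12\int_0^t\mathcal D\le C\varepsilon^2+C\int_0^t\tilde H.$$
Gronwall's lemma bounds $\tilde H$ and $\int\mathcal D$. The bound on $\psi=\xi_1-\omega_1$ follows from (20) and (23). $\square$

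To estimate $R$ we shall construct smooth fields $\tilde j_0,\dots,\tilde j_K$ with $\tilde j_k^\pm\cdot n=\hat I_k$ on $\Gamma$ and zero normal component on $\partial\Omega$. We call such fields *admissible*. With $N_k=\delta^{-2}\partial_t\hat\rho_k+\nabla\cdot\tilde j_k$, integration by parts gives
$$R=\sum_{k=0}^K\int N_k(\xi_k-\xi_1)+\int\xi_1\sum_{k=0}^KN_k-\sum_{k=0}^K\int(\hat j_k-\tilde j_k)\cdot\nabla\xi_k.\tag{25}$$
Here $\|\xi_k-\xi_1\|\le C\delta\sqrt H$ for $0\le k\le K$, by (20). Also, $\sum_{k=0}^KN_k$ has integral zero, so a constant may be subtracted from $\xi_1$ in the middle term.

## 5 Thin-Layer Limit

Let $\Gamma$ have clearance $d_0$. Denote by $d$ the distance to $\Gamma$ and by $x'$ the nearest point of $\Gamma$, and put
$$\nu=\nabla d=\pm n(x'),\qquad y=d/\delta^2,\qquad\eta=d/\delta.$$
For $d\le d_0$ we have $|\Delta d|\le2/d_0$, the gradient of $x'$ is bounded by an absolute constant, and the Jacobian of the coordinates $(x',d)$ lies between $1/4$ and $9/4$. Fix a smooth function $\chi_*$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$, and let $\chi=\chi_*(d/d_0)$. We use repeatedly that $\nabla\cdot(Q\nu)=\partial_dQ+Q\Delta d$ for scalar $Q$.

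### 5.1 Ohmic Approximation

*Proof of Theorem 2.* Let $\Psi$ and $\rho_k^*$ be the profiles (8) for $c=\bar c$ and $q=q_0(x',t)$. Set
$$\hat u_k=U_0,\qquad\hat\varphi=U_0+\chi\Psi,\qquad\hat m=m_0.$$
The Ohmic equations and the hypothesis on $U_0$ bound $q_0$, $\partial_tq_0$ and their tangential gradients. So (17) holds with a larger $M$. Moreover $\theta[\hat\varphi]=q_0$. Hence the gating residual vanishes, and the $\hat I_k$ are the Ohmic membrane currents.

*Initial energy.* At $t=0$, the function $\hat\varphi$ satisfies the boundary conditions of Poisson's equation exactly. Let $P_0=-\delta^2\Delta\hat\varphi-\delta^{-2}\sum_k\hat\rho_k$. Where $\chi=1$, its leading terms cancel by (8). Where $\chi\ne1$ we have $\delta^{-2}\le2y/d_0$. Thus $P_0$ is supported in $\{d\le d_0\}$ and $|P_0|\le Cd_0^{-1}e^{-y/C}$, so $\|P_0\|\le C\delta/d_0$.

Since $r_k=e^{-z_k\psi}$ at $t=0$, Eq. (4) with $\xi=\psi$ gives
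$$a(\psi,\psi)+\delta^{-2}\sum_k\int\hat c_k(r_k-1)\ln r_k=-\int P_0\psi.$$
The left side is at least $H(0)$, because $(r-1)\ln r\ge h(r)$. It is also at least $\delta^{-2}\|\psi\|^2/C$, because $\psi$ is bounded by Sec. 2.1. Therefore
$$H(0)\le C\delta^4/d_0^2.\tag{26}$$

*Residual.* Let $d_1=\min(\delta,d_0)$, let $J_0$ be the Ohmic membrane current, and put
$$\tilde j_k=-\sigma_k\nabla U_0+\chi\nu\int_y^\infty\partial_t\rho_k^*\,dy'+\chi_*(d/d_1)\Big(F_k^\pm-\frac{\sigma_k}\sigma J_0\Big)n,\qquad\tilde j_0=-\chi\nu\,\partial_y\partial_t\Psi.$$
These fields are admissible by (8) and (9). Since $\sum_k\int_y^\infty\rho_k^*\,dy'=\partial_y\Psi$ and $\sum_kF_k^\pm=J_0$, their sum is $-\sigma\nabla U_0$. Thus $\sum_{k=0}^KN_k=0$.

For $k\ge1$, the terms of order $\delta^{-2}$ in $N_k$ cancel where $\chi=1$. As before we obtain, for $d\le d_0$,
$$|N_k|\le C\big(d_0^{-1}e^{-y/C}+d_1^{-1}\mathbb 1_{d<d_1}\big),\qquad|\hat j_k-\tilde j_k|\le C\big(e^{-y/C}+\mathbb 1_{d<d_1}\big),$$
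and both quantities vanish for $d>d_0$. Furthermore $|\hat j_0-\tilde j_0|\le C\delta^2(1+d_0^{-1}e^{-y/C}\mathbb 1_{d<d_0})$. As $\delta^2\le d_1\le d_0$, inserting (20) and (21) into (25) gives
$$|R|\le C\big(\delta d_1^{-1/2}+\delta+\delta^2/d_0\big)\sqrt H+Cd_1^{1/2}\sqrt{\mathcal D}+CH.$$
Proposition 3 applies with $\varepsilon^2=\delta+\delta^2/d_0$. Since $\|\chi\Psi\|_{L^1}\le C\delta^2$, the theorem follows. $\square$

### 5.2 Warburg Approximation

*Proof of the estimates in Theorem 1.* The geometry is now fixed. Write
$$\hat U=U_0+\delta U_1,\qquad\hat q=q_0+\delta q_1,\qquad\hat m=m_0+\delta m_1.$$
By Proposition 2 and Taylor's formula, these functions solve (12) up to errors $O(\delta^2)$ on $\Gamma$, with $Y^\pm$ computed from the Ohmic solution. All error terms on $\Gamma$ below are smooth in $(x',t,\delta)$, so their bounds may be differentiated in $t$.

*Diffusion layer.* On each face define $B=(B_1,\dots,B_K)$ and $B_0$ by
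$$B(x',\eta,t)=\pm\sum_j\sqrt{\kappa_j}\,e_j\int_0^\infty\frac{e^{-\eta^2/(4\kappa_jt')}}{\sqrt{\pi t'}}\;e_j\cdot F^\pm(x',t-t')\,dt',\qquad B_0=\frac{\sum_kb_kB_k}{\sum_kb_k}.$$
The coefficient of $e_j$ solves the heat equation with diffusivity $\kappa_j$, and its derivative at $\eta=0$ is $\mp e_j\cdot F^\pm$. Since $F^\pm$ is smooth and vanishes for $t\le0$, the profile $B$ is smooth up to $\eta=0$, and all its derivatives have Gaussian decay in $\eta$ for $t\le T$. Using $\sum_je_je_j^T=\mathsf S^{-1}-\mathbf 1\mathbf 1^T/\sigma$, we find
$$\begin{aligned}&b_k\partial_t(B_k-B_0)=\sigma_k\partial_\eta^2B_k,&&\sum_k\sigma_kB_k=0,\\&-\sigma_k\partial_\eta B_k|_{\eta=0}=\pm\Big(F_k^\pm-\frac{\sigma_k}\sigma J_0\Big),&&B|_{\eta=0}=\pm Y^\pm.\end{aligned}\tag{27}$$

*Debye layer.* Let $\Psi$ and $\rho_k^*$ now be the profiles (8) for $q=\hat q$ and the concentrations
$$c_k^*=\bar c_k\exp\big(\delta z_k(B_k-B_0)|_{\eta=0}\big).$$
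Put $a_k=(\partial_d\hat U+\partial_\eta B_k)|_{d=0}$. Let $\Theta_k(x',y,t)$ be the solution, decaying exponentially in $y$, of
$$\sigma_ke^{-z_k\Psi}(a_k+\partial_y\Theta_k)=\sigma_ka_k-\int_y^\infty\partial_t\rho_k^*\,dy'.\tag{28}$$
The comparison functions are
$$\hat u_k=\hat U+\chi(\delta B_k+\delta^2\Theta_k),\qquad\hat\varphi=\hat U+\chi(\delta B_0+\Psi).$$
They satisfy (17). At $t=0$ they coincide with those of Sec. 5.1, so (26) gives $H(0)\le C\delta^4$.

*Membrane values.* By (10) and (27),
$$\hat u_k^\pm=\hat U^\pm\pm\delta Y_k^\pm+O(\delta^2),\qquad\hat\varphi^\pm=\hat U^\pm+\zeta^\pm(\hat q)\pm\delta\,\gamma^\pm\cdot Y^\pm+O(\delta^2).$$
The terms of order $\delta$ are exactly those that appear in (12). Hence
$$\theta[\hat\varphi]=\hat q+O(\delta^2),\qquad\sum_{k=0}^K\hat I_k=-\sigma^\pm\partial_n\hat U^\pm+O(\delta^2),\tag{29}$$
and the gating residual is $O(\delta^2)$.

*Charges and currents.* Let $\mathcal O$ denote any function supported in $\{d\le d_0\}$ and bounded by $Ce^{-\eta}$, so that $\|\mathcal O\|\le C\delta^{1/2}$. A Debye profile times a polynomial in $y$, cut off by $\chi$, is of this type. Errors arising where $\chi\ne1$ are $\delta^N\mathcal O$ for every $N$.

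We have $\bar c_ke^{\delta z_k(B_k-B_0)}-c_k^*=O(\delta\eta)=O(\delta^2y)$, and the same bound holds for the time derivative. Therefore
$$\partial_t\hat\rho_k=\chi\big(\delta b_k\partial_t(B_k-B_0)+\partial_t\rho_k^*\big)+\delta^2\mathcal O\qquad(k\ge1).\tag{30}$$
Next define
$$j_k'=-\sigma_k\nabla\hat U+\chi\nu\Big(-\sigma_k\partial_\eta B_k+\int_y^\infty\partial_t\rho_k^*\,dy'\Big),\qquad j_0'=-\delta^2\nabla\partial_t\hat U-\chi\nu\,\partial_y\partial_t\Psi.$$
From the definitions,
$$\hat j_k=-\sigma_ke^{-z_k\chi\Psi}\big(\nabla\hat U+\chi\nu(\partial_\eta B_k+\partial_y\Theta_k)\big)+\delta\mathcal O,\qquad\partial_d\hat U+\partial_\eta B_k=a_k+O(\delta y).$$
Together with (28), this gives
$$\hat j_k=j_k'+\tau_k+\delta\mathcal O\quad(k\ge1),\qquad\hat j_0=j_0'+\delta^2\mathcal O,\tag{31}$$
where
$$\tau_k=-\chi\sigma_k(e^{-z_k\Psi}-1)(\nabla\hat U-\nu\,\partial_d\hat U)$$
is the surface current in the Debye layer. Since $\tau_k\cdot\nu=0$, its divergence contains no derivative in $y$. Thus $|\nabla\cdot\tau_k|\le Ce^{-y/C}$.

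*Admissible currents.* Let $\epsilon_k^\pm=\hat I_k-(j_k')^\pm\cdot n$. For $k\ge1$, Eqs. (9) and (27) give
$$(j_k')^\pm\cdot n=\frac{\sigma_k}\sigma J_0+\Big(F_k^\pm-\frac{\sigma_k}\sigma J_0\Big)-\gamma_k^\pm\partial_tq_0+O(\delta)=\hat I_k+O(\delta).$$
So $\epsilon_k^\pm=O(\delta)$, and $\epsilon_0^\pm=O(\delta^2)$ by (29). Moreover, by (8) and (27),
$$\sum_{k=0}^Kj_k'=-\sigma\nabla\hat U-\delta^2\nabla\partial_t\hat U.$$
This field is divergence free in $\Omega'$, and (29) shows that $\sum_{k=0}^K\epsilon_k^\pm=O(\delta^2)$. The fields
$$\tilde j_k=j_k'+\chi e^{-\eta}\epsilon_k^\pm n\qquad(0\le k\le K)$$
are admissible, and (31) remains true with $\tilde j_k$ in place of $j_k'$.

In $N_k$, for $k\ge1$, the terms of order $\delta^{-2}$ cancel by (30). Those of order $\delta^{-1}$ cancel by (27) and (30). Only the added fields $\chi e^{-\eta}\epsilon_k^\pm n$ contribute to the sum of all $N_k$. Hence
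$$\sum_{k=0}^KN_k=\delta\mathcal O,\qquad N_k=\mathcal O\quad(0\le k\le K),$$
where the bound for $k=0$ follows from the others.

*Residual.* The $W^{1,1}$ trace theorem on the surfaces $\{d=\text{const}\}$ gives
$$\int_{\{d<d_0\}}e^{-d/l}|\xi|\le Cl\,\|\xi\|_{W^{1,1}(\Omega')}\qquad(l>0).\tag{32}$$
We can now bound each part of (25).

- The first sum is at most $C\delta^{1/2}\cdot\delta\sqrt H$.
- The middle term is at most $C\delta^2(\sqrt H+\sqrt{\mathcal D}+H)$, by (23) and (32) with $l=\delta$.
- The terms $\int\tau_k\cdot\nabla\xi_k=-\int(\xi_k-\ell)\nabla\cdot\tau_k$ obey the same bound, by (32) with $l=C\delta^2$.
- The current errors $\delta\mathcal O$ contribute at most $C\delta^{3/2}\sqrt{\mathcal D}+C\delta H$, by (21).
- The error $\delta^2\mathcal O$ in the displacement current contributes at most $C\delta^{5/2}\|\nabla\psi\|\le C\delta^{3/2}\sqrt H$.

Proposition 3 therefore applies with $\varepsilon=\delta^{3/2}$. The estimates of Theorem 1 follow from (29) and $\|\hat\varphi-\hat U\|_{L^1}\le C\delta^2$. $\square$

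### 5.3 Balanced Input

It remains to exhibit a network with $\Phi_1\neq0$. Take any geometry and the same binary salt in all compartments, with $z_1=-z_2=1$, $\bar c_1=\bar c_2=\bar c$ and $D_1\ne D_2$. Let $g_1=g_2=g>0$ be constant, $G=0$ and $U_*=0$. Choose an eigenfunction $\phi$ of $\Lambda$ with eigenvalue $\lambda>0$, and a smooth nonzero signal $\iota(t)$ supported in $(0,T)$. Put
$$E_1=-E_2=\iota(t)\phi(x)/g.$$
The impressed currents of the two species cancel at every point. Hence $U_0=0$ and $q_0=0$, so the Ohmic model predicts no field, and $F^\pm=(-1,1)\,\iota\phi$.

For this salt,
$$\gamma^\pm=(\tfrac12,\tfrac12),\qquad\kappa_1=\frac{2D_1D_2}{D_1+D_2},\qquad e_1=\frac{(D_2,-D_1)}{\sqrt{\bar cD_1D_2(D_1+D_2)}}.$$
Thus $Y^+=Y^-$, and the sum of the two components of this vector is
$$Y_\Sigma=\frac{\sqrt{\kappa_1}\,(D_1-D_2)}{\bar cD_1D_2}\;\phi(x)\int_0^t\frac{\iota(t')\,dt'}{\sqrt{\pi(t-t')}}.$$
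For $v_1=[U_1]$, Eq. (14) becomes $(C_0\partial_t+2g)(v_1-Y_\Sigma)+\Lambda v_1=0$. In Laplace variables,
$$v_1(x,s)=\frac{\sqrt{\kappa_1}\,(D_1-D_2)}{\bar cD_1D_2}\;\frac{C_0s+2g}{C_0s+2g+\lambda}\;\frac{\iota(s)}{\sqrt s}\;\phi(x).\tag{33}$$
If $v_1$ vanished on $(0,T)$, the differential equation would force $Y_\Sigma=0$ there, and hence $\iota=0$. So $\sigma^+\partial_nU_1^+=\lambda v_1$ does not vanish identically, and $U_1(t)$ is not constant in $\Omega_0$ for some $t<T$. Therefore $\Phi_1\neq0$ for a suitable $\mu$, and
$$\|\Phi-\Phi_0\|_{L^2(0,T)}=\delta\|\Phi_1\|_{L^2(0,T)}+O(\delta^{3/2}).$$
This completes the proof of Theorem 1. $\square$

## 6 Discussion

We have derived an observation model of the kind sought in [6] from the equations for the ions, without postulating a resistive medium. On the membrane charging time scale, a smooth network that starts from rest follows the Ohmic volume conductor model, including its gating, synaptic and ephaptic dynamics. Its LFP is the potential of a dipole layer on the membranes, up to an error $O(\delta^{3/2})$.

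In this regime the result also locates the Warburg impedance. The bulk keeps a conductivity that does not depend on frequency, through order $\delta$. Diffusion acts in the membrane conditions, through the matrices $\mathsf W^\pm$, which are determined by valences, concentrations and diffusivities alone. It is driven by the difference in ionic composition between the membrane current and the bulk current. The effect is small, but it gives the leading term when the Ohmic sources cancel. In (33) the squared modulus of the transfer function then carries a factor inversely proportional to frequency.

Several restrictions should be kept in mind. We have not computed the constants, and they grow with $T$. The theorems therefore do not cover times long enough to change bulk concentrations, or the low-frequency spectrum of a stationary recording. In densely packed tissue the diffusion layers overlap. Theorem 2 still justifies the Ohmic model there, if the clefts are wide compared with the Debye length and its bounds on area and on the Ohmic solution hold, but it does not identify the next term. We have also assumed isotropic fluids and no fixed surface charge. Finally, we have kept the full shape of every cell. The further reduction to a few compartments or to a neural field is a separate limit, which can now start from (12).
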